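\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\pr}{\mathit{PR}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{\Large \bf Backpressure Traffic Signal Control\\ When Green Lanes Cannot Be Held Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A traffic signal selects phases, and every lane of a selected phase discharges. We ask which backpressure weights cope with this restriction, in the usual model with unbounded point queues, known turning probabilities, and i.i.d.\ arrivals and traffic states. The standard signed weights do not. On a two-way street with two signals, suitably unequal saturation flows and no minimum green time, they let queues grow linearly at every positive level of balanced demand. Replacing negative weights by zero can also fail at arbitrarily low load. We prove that backpressure applied to an isotonic regression of the queue lengths attains maximum throughput for arbitrary phases and arbitrary minimum and maximum green times. This controller can be run with one stored number per lane and messages between adjacent junctions.
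\end{abstract}

\section{Introduction}

Backpressure, or max-pressure, control is the best-known traffic signal control method with a throughput guarantee. It originates in communication networks \cite{TE92} and was brought to road networks in \cite{W12,Var13}. Each lane receives a weight, equal to its queue length minus the expected queue length downstream, and each junction favors the phase with the largest weighted flow.

The classical optimality argument compares this rule with a schedule that withholds service from every queue of negative weight. A packet scheduler can do that. A signal with a fixed list of phases cannot: if eastbound and westbound traffic share a phase, serving one serves the other. Minimum green times force further service. Nevertheless, the guarantee is commonly stated without any condition on the phases, for instance in the recent review \cite[Sec.~3]{Review}.

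Wongpiromsarn, Uthaicharoenpong, Frazzoli, Wang and Wang \cite{W14} point out this lack of control authority. In response they keep the weights \emph{signed}, whereas backpressure routing uses \emph{clipped} weights, in which negative values are replaced by zero. Their theorem concerns a capacity region in which flows \emph{equal} the offered service rates. A real lane can be empty, so its flow need only be \emph{at most} the offered rate. They also report that their controller did better in simulation with limits on the green times than without, and suggest measurement error as the cause. This leads to our question. Do signed weights support the demands that leave some offered service unused? If not, which weights do?

Several earlier results are related. Clipped weights are used for signals in \cite{Greg14}, and maximum pressure policies for general processing networks are analyzed, under a structural assumption, in \cite{DL05}. Bramson, D'Auria and Walton \cite{BDW} show that MaxWeight, which ignores downstream queues, can be unstable in multihop networks. Liang and Modiano \cite{LM19} show that uncontrollable nodes can hide a backlog from backpressure routing, and obtain rate stability with virtual queues that track the difference between imagined and actual flows. Proportional allocation is maximally stable for a fixed set of schedules \cite{Wal14}, and Nilsson and Como \cite{NC19} prove this for signals with forced discharge in a deterministic fluid model with fixed capacities. To our knowledge, it has not been shown that a fixed phase list alone can destabilize max-pressure control in its own model.

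We answer the question in the point-queue model with known turning probabilities and i.i.d.\ arrivals and traffic states.
\begin{enumerate}
\item Signed weights can fail at every positive load on a two-way street with two signals and no turning traffic (Theorem~\ref{thm:street}). An arbitrarily small mismatch of saturation flows, in the unfavorable direction, is enough. Adding minimum green times can enlarge the set of stable demands, even with exact measurements.
\item Suppose that saturation flows are constant, phases are disjoint, green times are unconstrained, and each junction has a phase that feeds no other lane. Then a spectral radius $\gamma$ decides whether signed weights are stable in light traffic, except when $\gamma=1$ (Theorem~\ref{thm:gain}).
\item Clipped weights guarantee no positive fraction of capacity over all networks (Proposition~\ref{prop:clip}).
\item Weights computed from an isotonic regression of the queue lengths are throughput optimal for all phase lists and green time limits. They admit a distributed implementation, and the mean backlog is $O(1/\epsilon)$ at slack $\epsilon$ (Theorem~\ref{thm:iso}).
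\end{enumerate}
Isotonic regression and projected gradient iterations are standard tools; see \cite{RWD} for the former. The idea of shaping a Lyapunov function so that empty queues receive no weight appears in Meyn's generalized MaxWeight policies \cite{Meyn09}. Here we need, in addition, that no weight is ever negative.

Section~\ref{sec:prelim} collects two standard facts, and Section~\ref{sec:prob} states the problem. Section~\ref{sec:contr} presents the controller. Section~\ref{sec:eval} evaluates isotonic and signed weights on general networks, and Section~\ref{sec:ex} contains the examples. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and what remains open.

\section{Preliminaries}
\label{sec:prelim}

Time is slotted, and $Q(t)$ is the vector of queue lengths at the start of slot $t=0,1,\ldots$. Vector inequalities and positive parts are taken componentwise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\one$ for the all-ones vector.

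\begin{definition}
A network is \emph{stable} if, from every initial state,
\[
\overline Q\triangleq\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\E\|Q(\tau)\|_1<\infty .
\]
It is \emph{unstable} if, from some initial state, $\liminf_{t}\|Q(t)\|_1/t>0$ with positive probability.
\end{definition}

Stability in this sense implies stability in the sense of \cite{W14}, and instability excludes it. The first fact below follows by summing over $t$. The second is a case of the H\'ajek--R\'enyi--Chow inequality \cite{Chow}.

\begin{proposition}
\label{prop:drift}
Let $L\ge0$ and $\epsilon>0$. If $\E L(Q(t+1))-\E L(Q(t))\le b_t-\epsilon\,\E\|Q(t)\|_1$ for all $t$, with all terms finite, then $\overline Q\le\limsup_t b_t/\epsilon$.
\end{proposition}

\begin{proposition}
\label{prop:mart}
Let $Z$ be a martingale with $Z(0)=0$ whose increments have second moments at most $\sigma^2$. For $\zeta,k>0$,
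\[
\Prob\{|Z(t)|>\zeta(k+t)\text{ for some }t\}\le\sigma^2/(\zeta^2k).
\]
\end{proposition}

\section{The Traffic Signal Control Problem}
\label{sec:prob}

The network has $N$ lanes, each holding a queue of unlimited capacity and ending at one junction. A phase is a set of lanes of a junction that are green together. As in \cite{W14}, a split plan $S_i$ for junction $i$ gives each of its phases $p$ a share $S_i(p)\in[\underline T_p,\overline T_p]\subseteq[0,1]$ of the slot, and the shares sum to one. We assume that a plan exists. Green times are \emph{unconstrained} if $\underline T_p=0$ and $\overline T_p=1$ for all $p$.

The traffic state $z(t)=(z_i(t))$ is i.i.d.\ on a finite set, with law $\pi$. The controller observes it and picks plans $S=(S_i)$. A lane $a$ of junction $i$ is then offered $C_a(t)\in\{0,\ldots,c\}$ departures. The conditional mean of $C_a(t)$ is $\xi_a(S,z)$, which depends only on $(S_i,z_i)$ and is continuous in $S_i$. The number of vehicles that leave is
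\[
D_a(t)=\min\{Q_a(t),C_a(t)\},
\]
and the controller cannot reduce it. We say that \emph{saturation flows are constant} if $\xi_a(S,z)=\alpha_a\sum_{p\ni a}S_i(p)$ with $\alpha_a>0$.

Each vehicle leaving lane $a$ independently joins lane $b$ with probability $R_{ab}$, and exits with the remaining probability. The matrix $R$ has spectral radius less than one. Put
\[
M=I-R^{\top},
\]
so that $M^{-1}\ge0$. The vectors $A(t)$ of exogenous arrivals are i.i.d., with mean $\lambda$ and finite second moments, and are independent of the past and of the other events of the slot. Vehicles that join a lane in slot $t$ can leave it from slot $t+1$ on.

Let $\Hist_t$ be the history before slot $t$, and let $\Delta(t)=Q(t+1)-Q(t)$. For a constant $\sigma$,
\begin{equation}
\label{eq:dyn}
\E\{\Delta(t)\mid\Hist_t\}=\lambda-M\,\E\{D(t)\mid\Hist_t\},\qquad
\E\{\|\Delta(t)\|^2\mid\Hist_t\}\le\sigma^2 .
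\end{equation}
The mean offered service $\bar\xi(t)=\E\{C(t)\mid\Hist_t\}$ lies in the compact convex set
$\Gamma=\sum_z\pi_z\,\mathrm{Conv}\{\xi(S,z):S\}$. Define
\begin{align*}
\Lambda&=\{\lambda\ge0: M^{-1}\lambda\le G\text{ for some }G\in\Gamma\},\\
\Lambda_0&=\{\lambda\ge0: \lambda< MG\text{ for some }G\in\Gamma\}.
\end{align*}
We will see that $\Lambda$ is the capacity region; it is the region used in \cite{Var13,Review}. The smaller set $\Lambda_0$ consists of the demands for which some timing shrinks every queue while all lanes use their full offered service. With exits treated as empty links, the demands covered by \cite[Theorem~1]{W14} lie in $\Lambda_0$.

\textbf{Traffic Signal Control Problem:} Find a distributed controller that does not know $\lambda$ and is \emph{throughput optimal}, meaning that the network is stable whenever $\lambda+\epsilon\one\in\Lambda$ for some $\epsilon>0$.

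\section{Isotonic Backpressure Traffic Signal Controller}
\label{sec:contr}

A backpressure controller computes lane weights $\omega(t)$ from $\Hist_t$. Each junction then picks a plan that maximizes its pressure relief $\sum_a\omega_a(t)\xi_a(S,z(t))$, where the sum runs over its own lanes. Ties are broken arbitrarily. Since the junctions solve separate problems,
\begin{equation}
\label{eq:max}
\omega(t)\cdot\bar\xi(t)=\max_{G\in\Gamma}\omega(t)\cdot G .
\end{equation}
The signed weights of \cite{W14,Var13} are $W=M^\top Q$, that is, $W_a=Q_a-\sum_bR_{ab}Q_b$. The clipped weights are $W^+$.

A negative weight says that moving a vehicle forward would increase $\|Q\|^2$. We remove this effect by letting the controller count vehicles as if they were still upstream. Moving an amount $u_a$ back across the stop line of each lane $a$ changes $Q$ to $Q+Mu$. Define
\begin{equation}
\label{eq:L}
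L(Q)=\min_{u\ge0}\tfrac12\|Q+Mu\|^2 .
\end{equation}
The minimizer $u^*(Q)$ is unique because $M$ is invertible. The \emph{isotonic weights} are
\[
\hat W=M^\top\hat Q,\qquad\text{where }\hat Q=Q+Mu^*(Q).
\]
By Moreau's decomposition, $\hat Q$ is the point closest to $Q$ in the cone $\{P:M^\top P\ge0\}$ of vectors that do not increase, in expectation, along routes. If $W\ge0$, then $\hat W=W$. For three consecutive lanes with $Q=(2,8,1)$, we get $\hat Q=(5,5,1)$. The signed, clipped and isotonic weights are then $(-6,7,1)$, $(0,7,1)$ and $(0,4,1)$.

Solving (\ref{eq:L}) exactly can involve distant lanes. The \emph{distributed isotonic controller} takes only one projected gradient step per slot. It stores a number $u_a\ge0$ for each lane, initialized arbitrarily, and computes
\begin{equation}
\label{eq:alg}
\begin{aligned}
P_a(t)&=Q_a(t)+u_a(t)-\textstyle\sum_bR_{ba}u_b(t),\\
\omega_a(t)&=P_a(t)-\textstyle\sum_bR_{ab}P_b(t),\\
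u_a(t+1)&=\big(u_a(t)-\eta\,\omega_a(t)\big)^+ .
\end{aligned}
\end{equation}
Each line involves only adjacent lanes. The step size satisfies $0<\eta\le\|M\|^{-2}$. If at most $d$ lanes feed any lane, then $\|M\|^2\le\|M\|_1\|M\|_\infty\le2(1+d)$, so $\eta=1/(2+2d)$ is admissible.

The analysis rests on the following properties.

\begin{lemma}
\label{lem:basic}
For all $Q,Q'\ge0$:
\begin{enumerate}
\item[(i)] $0\le\hat W\le Q$;
\item[(ii)] $\one\cdot\hat Q\ge\|Q\|_1$;
\item[(iii)] $L(Q')\le L(Q)+\hat Q\cdot(Q'-Q)+\frac12\|Q'-Q\|^2$;
\item[(iv)] $\|u^*(Q')-u^*(Q)\|\le\|M^{-1}\|\,\|Q'-Q\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The optimality conditions for (\ref{eq:L}) are $\hat W\ge0$ and $u_a^*\hat W_a=0$ for all $a$. Hence $\hat Q=\sum_{k\ge0}R^k\hat W\ge\hat W$. If $\hat W_a>0$, then $u^*_a=0$, and so
\[
\hat W_a\le\hat Q_a=Q_a-\textstyle\sum_bR_{ba}u_b^*\le Q_a .
\]
This proves (i). Part (ii) follows from $\one\cdot Mu^*=u^*\cdot(\one-R\one)\ge0$. For (iii), use $u^*(Q)$ as a candidate in the definition of $L(Q')$. Finally, $-Mu^*(Q)$ is the projection of $Q$ onto the convex cone $\{-Mu:u\ge0\}$. Projections are nonexpansive, which gives (iv).
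\end{proof}

Both halves of (i) matter. The lower bound makes forced service harmless, and the upper bound makes unused service harmless.

\section{Controller Performance Evaluation}
\label{sec:eval}

We first check that no demand outside $\Lambda$ can be supported.

\begin{lemma}
If the network is stable under some controller, then $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
By (\ref{eq:dyn}) and $D\le C$,
\[
M^{-1}\Big(\lambda-\frac{\E Q(t)-Q(0)}{t}\Big)\le\frac1t\sum_{\tau<t}\E\bar\xi(\tau)\in\Gamma .
\]
Stability gives a sequence of times along which $\E Q(t)/t\to0$, and $\Gamma$ is compact.
\end{proof}

\subsection{Isotonic Weights}

Let $B=\sigma^2/2+Nc^2/4$.

\begin{lemma}
\label{lem:drift}
Let $\epsilon>0$, and let $G$ be any vector with $G\ge M^{-1}(\lambda+\epsilon\one)$. Under every controller,
\begin{equation}
\label{eq:drift}
\E\{L(Q(t+1))-L(Q(t))\mid\Hist_t\}\le B-\epsilon\|Q(t)\|_1+\hat W(t)\cdot(G-\bar\xi(t)).
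\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(iii) and (\ref{eq:dyn}), the left side is at most
\[
\sigma^2/2+\hat W\cdot\big(M^{-1}\lambda-\E\{D\mid\Hist_t\}\big).
\]
Since $\hat W_a\le Q_a$,
\begin{equation}
\label{eq:unused}
\hat W_a(C_a-D_a)\le Q_a(c-Q_a)^+\le c^2/4 .
\end{equation}
We may therefore replace $\E\{D\mid\Hist_t\}$ by $\bar\xi$ at a cost of $Nc^2/4$. Since $\hat W\ge0$,
\[
\hat W\cdot(M^{-1}\lambda-G)\le-\epsilon\,\hat W\cdot M^{-1}\one=-\epsilon\,\one\cdot\hat Q\le-\epsilon\|Q\|_1 .\qedhere
\]
\end{proof}

Taking $G=M^{-1}(\lambda+\epsilon\one)$ gives a fact that we will use for minimum green times.

\begin{corollary}
\label{cor:min}
If $\xi(S,z)\ge M^{-1}(\lambda+\epsilon\one)$ for some $\epsilon>0$ and all $S,z$, then the network is stable under every controller.
\end{corollary}

\begin{theorem}
\label{thm:iso}
Consider any network of Section~\ref{sec:prob}, and suppose that $\lambda+\epsilon\one\in\Lambda$ with $\epsilon>0$. The isotonic weights give $\overline Q\le B/\epsilon$. The distributed controller (\ref{eq:alg}) gives
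\[
\overline Q\le\frac{B+B'}{\epsilon},\qquad B'=\frac{c\sqrt N\,\sigma\,\|M\|^2\|M^{-1}\|^3}{\eta}.
\]
In particular, both controllers are throughput optimal.
\end{theorem}

\begin{proof}
Choose $G\in\Gamma$ with $G\ge M^{-1}(\lambda+\epsilon\one)$. If $\omega=\hat W$, the last term of (\ref{eq:drift}) is nonpositive by (\ref{eq:max}), and Proposition~\ref{prop:drift} gives the first bound.

For the distributed controller, let $\chi(t)=\|u(t)-u^*(Q(t))\|$. The map
\[
u\mapsto\big(u-\eta M^\top(Q+Mu)\big)^+
\]
fixes $u^*(Q)$. Its Lipschitz constant is at most
$\beta=\|I-\eta M^\top M\|=1-\eta\|M^{-1}\|^{-2}<1$.
By Lemma~\ref{lem:basic}(iv),
\[
\chi(t+1)\le\beta\chi(t)+\|M^{-1}\|\,\|\Delta(t)\| ,
\]
so $\limsup_t\E\chi(t)\le\sigma\|M^{-1}\|^3/\eta$.

Now $\omega-\hat W=M^\top M(u-u^*)$, and both $G$ and $\bar\xi$ lie in $[0,c]^N$. Thus (\ref{eq:max}) gives
\[
\hat W\cdot(G-\bar\xi)\le(\hat W-\omega)\cdot(G-\bar\xi)\le c\sqrt N\,\|M\|^2\chi(t).
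\]
Substitute this in (\ref{eq:drift}) and apply Proposition~\ref{prop:drift}.
\end{proof}

\subsection{Signed Weights}

Signed weights also satisfy $W\le Q$, so (\ref{eq:unused}) holds for them. Expanding the square and using (\ref{eq:dyn}) and (\ref{eq:max}), we obtain
\begin{equation}
\label{eq:signed}
\tfrac12\E\{\|Q(t+1)\|^2-\|Q(t)\|^2\mid\Hist_t\}\le B+Q(t)\cdot\lambda-\max_{G\in\Gamma}Q(t)\cdot MG .
\end{equation}
Hence signed weights are stable for $\lambda\in\Lambda_0$, which is the argument of \cite{W14}. However, $\Lambda_0$ can be empty, and then this argument says nothing even about light traffic.

Call a phase an \emph{outlet} if all vehicles that it serves leave the network. A side street leading out of the network and an all-red phase are both outlets. Suppose that saturation flows are constant and that each lane belongs to exactly one phase. A \emph{selection} $s$ picks one lane $s(p)$ from each nonempty phase $p$. Define
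\[
K^s_{pp'}=\frac{1}{\alpha_{s(p')}}\sum_{a\in p}\alpha_aR_{a,s(p')} .
\]
This is the green time that $p'$ needs to clear what one unit of saturated green at $p$ sends into lane $s(p')$. The \emph{gain} $\gamma$ of the network is the largest spectral radius of the matrices $K^s$.

\begin{theorem}
\label{thm:gain}
Suppose that saturation flows are constant, each lane belongs to exactly one phase, green times are unconstrained, and every junction has an outlet phase. Let the controller use signed weights.
\begin{enumerate}
\item[(a)] If $\gamma<1$, there is $\delta>0$ such that the network is stable whenever $\|\lambda\|_\infty<\delta$.
\item[(b)] If $\gamma>1$, the network is unstable for all $\lambda$ in a cone with nonempty interior. This cone contains arbitrarily light demands, which may enter at any lane.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\pr_p(q)=\sum_{a\in p}\alpha_a(M^\top q)_a$ for the pressure of phase $p$ at a queue vector $q\ge0$. Outlets have nonnegative pressure, so a phase of negative pressure receives no green.

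(a) Let $q\ge0$ be nonzero, and put $v_p=\sum_{a\in p}\alpha_aq_a$. Column $p'$ of $K^s$ depends only on $s(p')$. Form a matrix $K$ whose column $p'$ is the average of these possible columns, with weight $\alpha_bq_b/v_{p'}$ on the choice $s(p')=b$. If $v_{p'}=0$, make any choice. Then $\pr(q)=v-Kv$.

A determinant is linear in each column. Thus, for $r\in[0,1]$, $\det(I-rK)$ is a convex combination of the positive numbers $\det(I-rK^s)$. So $K$ has no real eigenvalue in $[1,\infty)$, and by the Perron--Frobenius theorem its spectral radius is less than one. This excludes $v\le Kv$, so some phase has positive pressure.

Activating that phase, and an outlet at every other junction, shows that $\max_{G\in\Gamma}q\cdot MG>0$. By continuity and homogeneity, this maximum is at least $\delta\|q\|_1$ for some $\delta>0$ and all $q\ge0$. Now apply (\ref{eq:signed}).

(b) Take a selection $s$ and a nonzero $v\ge0$ with $K^sv=\gamma v$. Let $\mathcal F=\{p:v_p>0\}$. Put $q_{s(p)}=v_p/\alpha_{s(p)}$, and $q_a=0$ on all other lanes. Then $\pr_p(q)=(1-\gamma)v_p<0$ for $p\in\mathcal F$. Choose $\kappa>0$, smaller than every positive entry of $q$, such that these pressures remain negative within $\ell_1$ distance $3\kappa$ of $q$.

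Let $\lambda\ge0$ satisfy $\|\lambda-rq\|_1<\kappa r/2$ for some $r>0$. Such demands form a cone with nonempty interior. Start from $Q(0)=\lfloor k\lambda\rfloor$, and put $U(t)=Q(0)+\sum_{\tau<t}A(\tau)$ and $r_t=r(k+t)$. For large $k$, Proposition~\ref{prop:mart} shows that, with positive probability,
\[
\|U(t)-r_tq\|_1\le\kappa r_t\qquad\text{for all }t .
\]
On this event, suppose that no phase in $\mathcal F$ has received green before slot $t$. Then $Q_a(t)\ge U_a(t)$ whenever $q_a>0$, while $\|Q(t)\|_1\le\|U(t)\|_1$. Consequently
\[
\|Q(t)-U(t)\|_1\le2\sum_{a:\,q_a=0}U_a(t)\le2\kappa r_t .
\]
So $Q(t)/r_t$ is within $3\kappa$ of $q$, and no phase in $\mathcal F$ receives green in slot $t$ either. By induction these phases stay red forever, and their queues grow linearly.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Signed Weights on a Two-Way Street}

Consider a street with signals $1,\ldots,n$, numbered from west to east, and no turning traffic. Each signal has two phases. The \emph{main} phase of signal $j$ serves an eastbound and a westbound lane, with constant saturation flows $e_j$ and $w_j$. The \emph{side} phase serves a cross street with constant saturation flow and is an outlet. Let
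\[
\rho_j=e_j/w_j .
\]
A \emph{boundary demand} enters only on the cross streets and at the two ends, at rate $\lambda_E$ eastbound and $\lambda_W$ westbound.

\begin{corollary}
\label{cor:street}
Suppose that green times are unconstrained and $\rho_j\ne\rho_{j+1}$ for all $j$. Signed weights are stable for all sufficiently light demands, mid-block arrivals included, if and only if $\rho_1<\cdots<\rho_n$. In that case they are also stable for every boundary demand with $\lambda+\epsilon\one\in\Lambda$ for some $\epsilon>0$.
\end{corollary}

\begin{proof}
If $\rho_j>\rho_{j+1}$, select the westbound lane at $j$ and the eastbound lane at $j+1$. The two entries of $K^s$ linking these main phases are $e_j/e_{j+1}$ and $w_{j+1}/w_j$. Their product is $\rho_j/\rho_{j+1}>1$, so $\gamma>1$.

If the ratios increase, take a boundary demand as in the statement. Give main phase $j$ the share
\[
g_j=\max\{\lambda_E/e_j,\lambda_W/w_j\}+\delta/\sqrt{e_jw_j}.
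\]
For small $\delta>0$, each cross street is left more service than it needs. The rates $e_jg_j=\max\{\lambda_E,\rho_j\lambda_W\}+\delta\sqrt{\rho_j}$ exceed $\lambda_E$ and strictly increase eastward. Likewise the rates $w_jg_j$ exceed $\lambda_W$ and strictly increase westward. Hence $\lambda\in\Lambda_0$. In particular $0\in\Lambda_0$, so $\Lambda_0$ contains all sufficiently light demands.
\end{proof}

Thus only one of the $n!$ orderings of $n$ distinct ratios is safe in light traffic. The unstable demands supplied by Theorem~\ref{thm:gain} enter mid-block. For two signals we now show that boundary demands suffice, and we allow limits on the green times.

Let $\underline g_j$ be the smallest main share in any split plan of signal $j$. Write $A_E$ and $A_W$ for the arrivals in one slot at the two ends. We say that \emph{bursts are possible} if
\begin{equation}
\label{eq:burst}
\Prob\{A_W-A_E/\rho_1>c\ \text{ and }\ A_E-\rho_2A_W>c\}>0 .
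\end{equation}
When $\rho_1>\rho_2$, this holds for independent Poisson arrivals with positive rates, and also for suitable bounded laws with any given positive rates.

\begin{theorem}
\label{thm:street}
Consider the street with two signals, signed weights and a boundary demand such that
\[
\rho_2<\lambda_E/\lambda_W<\rho_1,\qquad \lambda_W>w_1\underline g_1,\qquad\lambda_E>e_2\underline g_2 .
\]
Then the network is unstable, whatever the cross-street demands. Moreover, put
\[
\delta_1=\lambda_W-\max\{\lambda_E/\rho_1,\,w_1\underline g_1\},\qquad
\delta_2=\lambda_E-\max\{\rho_2\lambda_W,\,e_2\underline g_2\},
\]
and take any $v_j\in(0,\delta_j)$ with $\rho_2<v_1/v_2<\rho_1$. If bursts are possible, then from every initial state, almost surely,
\begin{equation}
\label{eq:growth}
\liminf_{t\to\infty}\|Q(t)\|_1/t\ge v_1+v_2 .
\end{equation}
\end{theorem}

Let $x,X$ be the eastbound queues at signals $1,2$, and let $y,Y$ be the westbound queues at signals $2,1$. So $x,y$ wait to enter the block and $X,Y$ wait to leave it. The main phases have pressures
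\[
\pr_1=e_1(x-X)+w_1Y,\qquad\pr_2=w_2(y-Y)+e_2X .
\]
To keep up with demand, each signal must sometimes stay green after its entry queue has emptied. Signal~1 does so only if $Y\ge\rho_1X$, and signal~2 only if $Y\le\rho_2X$. When $\rho_1>\rho_2$, each signal therefore waits for the other. The proof makes this precise.

\begin{proof}
Choose $v_j'\in(v_j,\delta_j)$ with $v_1'<\rho_1v_2$ and $v_2'<v_1/\rho_2$. For a large constant $H$, define
\[
\psi(s)=\int_0^s\min\{1,(r-c)^+/H\}\,dr,
\]
\[
V_1=y+Y-\psi(x)/\rho_1,\qquad V_2=x+X-\rho_2\psi(y).
\]
Note that $0\le\psi(s)\le s$ and $V_1+V_2\le\|Q\|_1$.

\emph{Step 1: drift.} Suppose that signal 1 uses main share $g$. The expected change of $y+Y$ is at least $\lambda_W-w_1g$. The derivative $\psi'$ is $1/H$-Lipschitz and vanishes unless $x>c$, in which case lane $x$ uses all its offered service. So the expected change of $\psi(x)$ is at most $\psi'(x)(\lambda_E-e_1g)+\sigma^2/(2H)$. The drift of $V_1$ is therefore at least
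\begin{equation}
\label{eq:V1}
(1-\psi'(x))(\lambda_W-w_1g)+\psi'(x)(\lambda_W-\lambda_E/\rho_1)-\frac{\sigma^2}{2H\rho_1}.
\end{equation}
Call a slot \emph{1-bad} if $x<H+c$ and $\pr_1\ge0$. In any other slot, either $\psi'(x)=1$, or $\pr_1<0$ and hence $g=\underline g_1$. In both cases (\ref{eq:V1}) is at least $v_1'$ when $H$ is large. Call a slot \emph{2-bad} if $y<H+c$ and $\pr_2\ge0$. By symmetry, $V_2$ has drift at least $v_2'$ in slots that are not 2-bad.

In a 1-bad slot, $x$ is bounded and $Y\ge\rho_1(X-x)$. Also $x+X\ge V_2^+$. Together with the symmetric facts, this gives a constant $C_0$ such that
\begin{equation}
\label{eq:bad}
\begin{aligned}
V_1&\ge\rho_1V_2^+-C_0&&\text{in 1-bad slots},\\
V_2&\ge V_1^+/\rho_2-C_0&&\text{in 2-bad slots}.
\end{aligned}
\end{equation}
Enlarge $C_0$ so that the drift of $V_j$ is at least $v_j'-C_0$ in every slot.

\emph{Step 2: escape.} Let $Z_j$ be the martingale part of $V_j$. Its increments have bounded conditional second moments, since $V_j$ is Lipschitz in $Q$. Put $\zeta=\min_j(v_j'-v_j)/3$. By Proposition~\ref{prop:mart}, we can fix $k\ge2C_0/\zeta$ so that, from any state and with probability at least $1/2$,
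\[
|Z_j(t)|\le\zeta(k+t)\qquad\text{for }j=1,2\text{ and all }t .
\]
Suppose that this event occurs and that
\begin{equation}
\label{eq:start}
V_j(0)\ge v_j'k,\qquad j=1,2 .
\end{equation}
We show by induction that $V_j(t)\ge v_j(k+t)$ for both $j$ and all $t$.

If no slot before $t$ is 1-bad, then $V_1(t)\ge(v_1'-\zeta)(k+t)$. Otherwise let $s<t$ be the last 1-bad slot. By (\ref{eq:bad}) and the induction hypothesis,
\[
V_1(s)\ge\rho_1v_2(k+s)-C_0\ge v_1'(k+s)-C_0 .
\]
Adding the drifts and the martingale increments from $s$ to $t$ gives
\[
V_1(t)\ge v_1'(k+t)-2C_0-2\zeta(k+t)\ge v_1(k+t).
\]
The argument for $V_2$ is the same. Thus (\ref{eq:growth}) has probability at least $1/2$ from any state satisfying (\ref{eq:start}), for example one with $x=y=0$ and $X,Y$ large. This proves instability.

\emph{Step 3: arbitrary initial states.} Let $f_j=(-C_0-V_j)^+$ and $F=f_1^2+f_2^2$. By (\ref{eq:bad}), a slot with $f_j>0$ is not $j$-bad. The drift of $F$ is therefore at most a constant minus $2v_1'f_1+2v_2'f_2$. For some $F_0$, it is at most $-1$ whenever $F>F_0$. Hence $F\le F_0$ infinitely often, almost surely.

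Fix one value of $(A_E,A_W)$ that has positive probability and satisfies the inequalities in (\ref{eq:burst}). Since $\psi$ is nondecreasing and 1-Lipschitz, a slot with these arrivals raises $V_1$ and $V_2$ by at least a fixed positive amount. A fixed number of such slots leads from any state with $F\le F_0$ to one satisfying (\ref{eq:start}). By Step~2, the conditional probability of (\ref{eq:growth}) given $\Hist_t$ exceeds a fixed positive number infinitely often. L\'evy's zero--one law shows that (\ref{eq:growth}) holds almost surely.
\end{proof}

For a concrete case, let $e_1=w_2=2\alpha$ and $e_2=w_1=\alpha$, with independent Poisson arrivals of the same rate $\mu>0$ at both ends. With unconstrained green times, $\delta_1=\delta_2=\mu/2$. Then, starting from an empty street, the backlog is asymptotically at least half the number of vehicles that have arrived at the two ends, however small $\mu$ is.

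Now impose the limits $\underline T_p=0.15$ and $\overline T_p=0.7$ used in \cite{W14}. With two phases, each share lies in $[0.3,0.7]$. Suppose that each cross street needs a share below $0.3$. By Corollary~\ref{cor:min} and Theorem~\ref{thm:street}, signed weights are stable for $\mu<0.3\alpha$ and unstable for $\mu>0.3\alpha$. Their threshold is exactly what the minimum green carries by itself. Isotonic weights are stable for all $\mu<0.7\alpha$.

\subsection{Clipped Weights}

One might hope that it is enough to clip the weights. The next example shows that it is not. It hides queues behind always-green lanes, as in \cite{LM19}, and splits an entry flow over many lanes to lower its priority, as in \cite{BDW}. The resulting oscillation is of Rybko--Stolyar type \cite{RS92}.

\begin{proposition}
\label{prop:clip}
For every integer $m\ge5$, there is a network with acyclic routes, unconstrained green times, and deterministic arrivals and service, such that $\lambda\in\frac{7}{6m}\Lambda$ and clipped weights are unstable. Here each slot is given to a single phase, and ties between phases are broken arbitrarily.
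\end{proposition}

\begin{proof}
\emph{The network.} Let $n=m+3$ and $\nu=6m$. Choose an integer $J$ so large that $\varepsilon=(n-1)\nu/(Jm)$ satisfies $\varepsilon(\nu+1)\le1$. There are $n$ two-phase junctions. For each ordered pair $(j,i)$ of distinct junctions, place $J$ entry lanes at $j$. Each receives one vehicle per slot and has saturation flow $\nu$. It feeds its own connector lane, which has saturation flow $\nu$ and ends at a single-phase junction. These $J$ connectors feed one exit lane at $i$, with saturation flow $Jm$.

One phase of junction $j$ serves all its entry lanes, and we then call $j$ \emph{open}. The other serves all its exit lanes, and we then call $j$ \emph{closed}. The total share needed at a junction is $1/\nu+1/m=7/(6m)$, so $\lambda\in\frac7{6m}\Lambda$.

We consider states in which every entry lane at $j$ holds $x_j$ vehicles and the exit lane of the pair $(j,i)$ holds $JX_{ij}$ vehicles, with $X_{ij}$ an integer. Let $d_j(t)=\min\{x_j(t),\nu\}$ if $j$ is open, and $d_j(t)=0$ otherwise. Each connector leaving $j$ holds $d_j(t-1)$ vehicles, and
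\begin{align*}
x_j(t+1)&=x_j(t)-d_j(t)+1,\\
X_{ij}(t+1)&=\big(X_{ij}(t)-m1_{[i\text{ closed}]}\big)^++d_j(t-1).
\end{align*}
Put $\Pi_j=\sum_lX_{jl}$. Comparing the two clipped pressures, $j$ is open if $\varepsilon(x_j(t)-d_j(t-1))^+>\Pi_j(t)$ and closed if the reverse strict inequality holds. In particular, an open junction has $\Pi_j\le\varepsilon x_j$.

Let $\Theta=(2m+3)/\varepsilon$ and $\Sigma=\sum_ix_i$. Call slot $t$ a \emph{handover from $j$ to $k\neq j$} if:
\begin{enumerate}
\item[(H1)] $x_j\le2$ and $d_j(t-1)\le2$, while $d_l(t-1)=0$ and $X_{il}=0$ for all $l\ne j$;
\item[(H2)] all $X_{ij}$ equal a number $h\ge\varepsilon x_k-m-1$, and $k$ is open;
\item[(H3)] the $x_i$ differ pairwise by at least $\Theta$, the largest is $x_k$, and $\Sigma\ge n\nu(\Theta+5)$.
\end{enumerate}
We can start at a handover by taking $h$ to be the largest integer below $\varepsilon x_k$. We show that a handover at slot $0$ is followed by another at some slot $\ell$, with $\Sigma(\ell)\ge\Sigma(0)+\ell$.

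\emph{Junction $k$ empties its entry lanes.} Let $T$ be the first slot in which $k$ is open with $x_k\le\nu$. By (H3), $T\ge3$. We prove two claims by a joint induction on time:
\begin{enumerate}
\item[(1)] $k$ is not closed in two consecutive slots up to $T$;
\item[(2)] up to slot $T+1$, every junction other than $k$ is closed, except possibly $j$ in slots $0$ and $1$.
\end{enumerate}
Note that $d_j(-1)+d_j(0)\le4$ and $d_j(0)+d_j(1)\le3$.

For (1), let $k$ be open at $t<T$ and closed at $t+1$. By (2), $\Pi_k=X_{kj}$. Since $m\ge5$,
\[
X_{kj}(t+2)\le\max\{X_{kj}(t)-1,\ d_j(t)\}<\varepsilon x_k(t+2).
\]
The last inequality uses $X_{kj}(t)\le\varepsilon x_k(t)$ and $\varepsilon\nu<1$. It also uses $d_j(t)=0$ for $t\ge2$, and $\varepsilon x_k(t+2)>3$ for $t\le1$. As $d_k(t+1)=0$, junction $k$ is open at $t+2$.

For (2), let $2\le t\le T+1$. By (1), $k$ was open in at least half of the slots $0,\ldots,t-2$. Hence, for $i\ne k$,
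\[
X_{ik}(t)\ge\nu(t-1)/2-m(t-2)=2mt-m .
\]
This exceeds $t+2\ge\varepsilon x_j(t)$, so $j$ is closed. For $i\ne j,k$ we also have $X_{ij}(t)\ge h-mt$. Thus, for all $0\le t\le T+1$,
\[
\Pi_i(t)\ge h-m-1+t>\varepsilon x_k(0)-(2m+3)+t\ge\varepsilon x_i(t),
\]
so $i$ is closed. This proves both claims, and (1) shows that $T$ is finite.

\emph{The next handover.} At slot $T$ we have $X_{kj}\le\varepsilon\nu<1$, so $X_{kj}=0$. The other $X_{ij}$ have the same initial value and inflow and were served in every slot, so they also vanish. Until another junction opens, $\Pi_k$ remains zero. Hence $x_k\le2$ and $d_k\le2$ from slot $T+1$ on.

The $X_{ik}$, $i\ne k$, have a common value $h'(t)$, which equals $\Pi_i(t)$ from slot $T$ on. This value stays bounded while the $x_i$, $i\ne k$, grow. So there is a first slot $\ell\ge T+2$ in which a junction other than $k$ is open. Condition (H1) holds at $\ell$ with $k$ in place of $j$, and
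\[
\ell\ge x_k(0)/\nu\ge\Theta+5 .
\]
We have $x_i(\ell)=x_i(0)+\ell$ for $i\ne j,k$, while $\ell-3\le x_j(\ell)\le x_j(0)+\ell$ and $x_k(\ell)\le2$. Since $x_j(0)$ was the smallest entry queue, the gaps in (H3) persist.

Let $k'$ have the largest entry queue at $\ell$. It was closed in the two preceding slots, so $h'(\ell)\ge\varepsilon x_{k'}(\ell)-m-1$. By the gaps, no junction other than $k$ and $k'$ can be open at $\ell$. So $k'$ is open, and (H2) holds. Moreover,
\[
h'(\ell)\le\varepsilon x_{k'}(\ell)\le\varepsilon(x_k(0)+\ell)\le\varepsilon(\nu+1)\ell\le\ell .
\]
Before slot $\ell$, each entry lane of $k$ released at most $h'(\ell)+m\ell+2$ vehicles, and each entry lane of $j$ at most $3$. Therefore
\[
\Sigma(\ell)-\Sigma(0)\ge n\ell-(m+1)\ell-5\ge\ell ,
\]
and $\ell$ is a handover from $k$ to $k'$.

It follows that $\Sigma(\tau)\ge\tau$ at every handover $\tau$. Until the next one, some junction stays closed, so $\Sigma(t)\ge t-\tau$. Also $\Sigma(t)\ge\tau-n\nu(t-\tau)$. These two bounds give $\Sigma(t)\ge t/(n\nu+2)$ for all $t$.
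\end{proof}

\section{Discussion}
\label{sec:disc}

\begin{enumerate}
\item Existing guarantees: Theorem~\ref{thm:street} does not contradict \cite[Theorem~1]{W14}. Membership in $\Lambda_0$ would require main shares with $e_2g_2>e_1g_1$ and $w_1g_1>w_2g_2$, which is impossible when $\rho_1>\rho_2$. Nor does it affect the guarantee when every subset of a phase may be activated. It does refute maximum stability as stated for arbitrary phase lists in \cite[Sec.~3]{Review}.

\item Minimum green times: These shrink the capacity region, yet they can enlarge the set of demands that signed weights support. The advantage of the constrained controller in \cite{W14} is thus of a kind that can occur without measurement error. We do not claim that this mechanism caused it in their simulation.

\item Information: The controller (\ref{eq:alg}) uses the queue lengths and turning probabilities that max-pressure control already uses. Unlike the fluid result of \cite{NC19}, Theorem~\ref{thm:iso} covers random traffic states and green time limits, and it bounds the mean backlog of the stochastic system. Proportional allocation has the advantage of not needing turning probabilities.
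\end{enumerate}

\section{Conclusions and Future Work}
\label{sec:concl}

When every green lane must discharge, neither signed nor clipped weights guarantee any positive fraction of capacity over all networks. For signed weights the failure already occurs on one block of a two-way street. Projecting the queue lengths onto the cone of nonnegative pressures restores maximum throughput in the point-queue model, and one local update per slot is enough to track the projection.

We have not treated the borderline $\gamma=1$, which includes the two-signal street with equal saturation flows, or determined the exact stability region of signed weights. Finite storage and switching losses are outside the model. The practical delay performance of the isotonic controller remains to be tested in simulation.

\end{document}
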